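\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Non-convergence of continuous-time stochastic gradient descent\\ for deep linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often the continuous-time approximation of stochastic gradient descent fails to train a linear network on noiseless data, when the first layer is initialized at zero and the other layers are large. The failure probability is positive for every step size. At the natural scaling of the step size it is a power of the size of the initialization, and we find the exact exponent for every depth. With two layers and at least three inputs the process fails by exploding in finite time, and with more layers by converging to the zero predictor. On the same problems, discrete stochastic gradient descent converges almost surely. Thus the convergence theorem of Lugosi and Nualart cannot be improved to probability one, and the obstruction comes from the approximation rather than from the algorithm.
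\end{abstract}

\section{Introduction}

Stochastic gradient descent ({\sc sgd}) is the standard method for training neural networks, and much of its theory is obtained by replacing it with a diffusion. Convergence theorems for this diffusion usually hold outside an event of small probability. One would like to know whether that event is a by-product of the proofs and, if it is not, whether it says anything about the algorithm.

Let $\ell(w,z)\ge0$ be the loss of a parameter $w\in\R^D$ on an observation $z$, and let $f(w)=\E[\ell(w,Z)]$ be the population risk. Given independent copies $Z_0,Z_1,\ldots$ of $Z$ and a step size $\eta>0$, {\sc sgd} computes
\begin{equation}\label{sgd}
w_{n+1}=w_n-\eta\nabla\ell(w_n,Z_n).
\end{equation}
Its usual continuous-time model \citep{LTE} is the stochastic differential equation ({\sc sde})
\begin{equation}\label{sde}
dw_t=-\nabla f(w_t)\,dt+\sqrt\eta\,\sigma(w_t)\,dB_t,\qquad \sigma(w)=\operatorname{Cov}(\nabla\ell(w,Z))^{1/2}.
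\end{equation}

\citet{LN} extended the convergence criterion of \citet{C22} from gradient descent to \eqref{sde}. They proved that $w_t$ converges to a zero of $f$ with positive probability, and they applied the criterion to networks with zero first layer and large last layer. They also conjectured that in many cases convergence is almost sure.

In this paper we find how far their probability bound can be improved for linear networks of depth $L$. Suppose that the layers above the first have rank one and norm $N$, and that the effective step size $\kappa=\eta N^{2L-2}$ is small and fixed. Their theorem bounds the failure probability by $O(N^{-L})$. We show that its true order is $N^{-L\alpha}$, for an explicit $\alpha$ depending on $\kappa$ and the input dimension. The lower bound concerns the event that the process never converges to a global minimum, so it also applies to arguments that follow the process outside a ball. The iterates \eqref{sgd}, with the same step size and initialization, fail with probability zero.

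Section \ref{sec:prel} describes the model and reduces it to an equation in $d+1$ variables. Section \ref{sec:main} contains the main result, Theorem \ref{main}, and Section \ref{sec:lit} discusses earlier work. In Section \ref{sec:app} we compare the diffusion with the algorithm. The proofs are given in Section \ref{sec:proofs}.

\section{Preliminaries and assumptions}\label{sec:prel}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $T$ for the blow-up time of the equation under consideration. The drift of an It\^o process is the density of its finite variation part. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on the input dimension $d$ and the depth $L$, and may change from line to line.

\subsection{Assumptions}

We consider linear networks without biases. Thus $w=(W_1,\ldots,W_L)$, where $L\ge2$ and $W_j$ is a $d_j\times d_{j-1}$ matrix, with $d_0=d$ and $d_L=1$. The other widths are arbitrary. For $Z=(X,Y)$, the loss is
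\[
\ell(w,Z)=(W_L\cdots W_1X-Y)^2 .
\]
The data are bounded and noiseless.

\begin{assumption}\label{data}
$X$ is uniform on the sphere of radius $\sqrt d$ in $\R^d$, where $d\ge2$, and $Y=\theta\cdot X$ for some $\theta\neq0$.
\end{assumption}

The covariance of $\nabla\ell(w,Z)$ is polynomial in $w$, so $\sigma$ is locally Lipschitz \citep[Theorem 5.2.3]{SV}. Hence \eqref{sde} has a unique solution up to time $T$. A point at which both coefficients vanish cannot be reached from any other point.

Following \citet{C22}, \citet{LN} take $W_1^0=0$ and let the other layers have nonnegative entries. We use the following initializations of this kind. For $L=2$ they are all the nonzero ones.

\begin{assumption}\label{init}
$W_1^0=0$ and $W_j^0=N\,e_je_{j-1}^\top$ for $2\le j\le L$, where $N>0$ and each $e_j\in\R^{d_j}$ is a unit vector with nonnegative entries.
\end{assumption}

The results depend on the relative size of the target, the effective step size, and an exponent:
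\begin{equation}\label{par}
\eps=\frac{|\theta|}{N^L},\qquad \kappa=\eta N^{2L-2},\qquad \alpha=\frac{d+2}{2(d-1)\kappa}+1-\frac d2 .
\end{equation}

\subsection{Preliminaries on the reduced equation}

Set $k=L-1$ and $e=\theta/|\theta|$. For $(u,a)\in\R^d\times\R$, define
\[
p=a^ku-\eps e,\qquad R=|u|,\qquad \Delta=a^2-R^2 .
\]
The vector $p$ will be the rescaled residual. The fourth moments of the sphere give
\[
V=V(p):=\operatorname{Cov}\big((p\cdot X)X\big)=\frac{d\,|p|^2I+(d-2)\,pp^\top}{d+2}.
\]
In particular, with $v=2(d-1)/(d+2)\in[1/2,2)$,
\begin{equation}\label{V}
\tfrac12|p|^2I\preceq V\preceq v|p|^2I,\qquad Vp=v|p|^2p,\qquad \Tr V=\frac{d+2}{2}\,v|p|^2 .
\end{equation}

\begin{lemma}\label{red}
Under Assumptions \ref{data} and \ref{init}, both \eqref{sgd} and \eqref{sde} keep the form $W_1=Ne_1u^\top$ and $W_j=Na\,e_je_{j-1}^\top$ for $j\ge2$, starting from $(u,a)=(0,1)$. After a linear change of time, \eqref{sde} has the law of the solution of
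\begin{equation}\label{ua}
du=a^k\,d\xi,\qquad da=a^{k-1}u\cdot d\xi,\qquad d\xi=-\frac{p}{2\kappa}\,dt+V^{1/2}dB .
\end{equation}
For every starting point, and whatever the drift of $\xi$, the process $\Delta$ is differentiable and
\begin{equation}\label{bal}
\Delta'=a^{2k-2}\big(u^\top Vu-a^2\Tr V\big)\le-a^{2k-2}\big(a^2-R^2/2\big)\Tr V .
\end{equation}
In particular, $\Delta_t\le\max(\Delta_0,0)$.
\end{lemma}

Equation \eqref{ua} has a scaling property. For $r>0$, the process $r^{-1}(u,a)_{t/r^{4k}}$ solves \eqref{ua} with $(\eps,\kappa)$ replaced by $(\eps/r^{k+1},\kappa r^{2k})$. We also need to know the cost of changing the drift.

\begin{lemma}\label{gir}
Start \eqref{ua} at a point with $p\ne0$. Let $\varrho<T$ be a bounded stopping time and $b$ a progressively measurable process such that $\int_0^\varrho(|b|^2/|p|^2+\kappa^{-2})\,dt\le K$ for a constant $K$. Then there is a probability $\Q$ under which $\xi$ has drift $b$ up to time $\varrho$, and every event $A$ satisfies
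\[
\Q(A)^2\le e^{4K}\P(A)\qquad\text{and}\qquad\P(A)^2\le e^{4K}\Q(A).
\]
\end{lemma}

\section{Non-convergence of the continuous-time {\sc sgd}}\label{sec:main}

Let $F$ be the failure event, that is, the complement of
\[
\{T=\infty\text{ and $w_t$ converges to a zero of $f$}\}.
\]
We single out one way of failing for each depth:
\[
E=\begin{cases}
\{T<\infty\} & \text{if } L=2,\\
\{T=\infty\text{ and $w_t$ converges to a point with } W_2=\cdots=W_L=0\} & \text{if } L\ge3.
\end{cases}
\]
In the second case the limit is a critical point whose risk is the initial risk $|\theta|^2$.

\begin{theorem}\label{main}
Consider the {\sc sde} \eqref{sde} under Assumptions \ref{data} and \ref{init}, with $(L,d)\neq(2,2)$.
\begin{enumerate}
\item[(i)] $\P(E)>0$ for every $\eta>0$, $N>0$ and $\theta\ne0$.
\item[(ii)] There are $c,C>0$, depending only on $d$ and $L$, such that if $\alpha\ge1$ and $\eps\le c$, then
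\[
(c\,\eps)^\alpha\le\P(E)\le\P(F)\le(C\eps)^\alpha .
\]
\end{enumerate}
\end{theorem}

For $L=2$ the solution therefore fails to exist globally, however small the step size. The next result shows that three inputs are needed for this, and that the change of mechanism with the depth is real.

\begin{proposition}\label{iff}
Under Assumptions \ref{data} and \ref{init}, $\P(T<\infty)>0$ if and only if $L=2$ and $d\ge3$.
\end{proposition}

\begin{remark}{(On the bound of \citet{LN}.)}
Suppose that $\eps\le1$. On a ball of radius $cN$ around $w_0$, the quantities in their main theorem satisfy $A_{\min}\ge cN^{2L-2}$, $B_{\max}\le CN^{2L-2}$ and $G_{\max}\le CN^{4L-4}$. For small $\kappa$, that theorem gives $\P(F)=O(\eps)$. Theorem \ref{main} improves the exponent from $1$ to $\alpha$ and shows that it cannot be improved further. The constants do not depend on $\alpha$, so
\[
\log\P(F)=-\alpha\big(\log(1/\eps)+O(1)\big)
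\]
holds jointly in $\eta$ and $N$. For a fixed large $N$, the failure probability is $e^{-\Theta(1/\eta)}$. Note also that $\alpha$ decreases with $N$ when $\eta$ is fixed: large layers amplify the noise more than the drift.
\end{remark}

\begin{remark}{(On the mechanism.)}
Near the initialization, $|p|$ is close to a geometric Brownian motion for which $|p|^\alpha$ is a martingale. It climbs from $\eps$ to order one with probability about $\eps^\alpha$. The main work is to show that the process need not come back. For $L=2$, the noise dominates far from the origin, and $u$ behaves like an accelerated Brownian motion in $\R^d$, which is transient when $d\ge3$. Transience alone is not enough, because the minima form an unbounded curve on which the noise vanishes. We show that the process keeps away from this curve at every scale. For $L\ge3$, the noise changes the sign of $\Delta$, which gradient flow conserves, and this makes the set $\{a=0\}$ accessible.
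\end{remark}

\begin{remark}{(On the scope of the theorem.)}
We do not treat trained biases. For $L\ge3$ the proof uses the symmetry in Assumption \ref{init}. When $L=d=2$, we do not know whether convergence is almost sure.
\end{remark}

In the last remark of their Section 3, \citet{LN} suggest two conditions under which almost sure convergence is plausible: $|\nabla f|$ tends to infinity, and the noise is nondegenerate away from the minima. Linear networks do not satisfy them. The following simple example shows that they are not sufficient, even when $f$ is strongly convex.

\begin{proposition}\label{convex}
Let $X$ be uniform on the sphere of radius $\sqrt d$, where $d\ge8$, and let $\ell(w,X)=(w\cdot X)^2+(w\cdot X)^4$. Then $f$ is strongly convex, $f(0)=0$, and $\sigma(w)$ is invertible for $w\ne0$. Nevertheless, $\P(T<\infty)>0$ for every $\eta>0$ and $w_0\neq0$.
\end{proposition}

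\section{Related literature}\label{sec:lit}

The closest work is that of \citet{LN}, who note that their equation might blow up and leave almost sure convergence open. \citet{AL} extend Chatterjee's criterion to discrete {\sc sgd}, again outside an exceptional event. For diffusion models of diagonal linear networks, \citet{PPF} prove convergence with high probability, and \citet{GPFD} obtain exponential decay and non-explosion on an event of high probability. These results are upper bounds on the failure probability. We are not aware of an earlier matching lower bound, or of a proof that \eqref{sde} explodes for a linear network with noiseless data.

Power laws are a known effect of noise that scales with the loss. \citet{W} finds invariant densities that are powers of $f$ in an isotropic model, \citet{MZLU} derive power-law escape rates, and \citet{JK} bound the tail index of a diffusion model of linear regression. \citet{GH} show that large spikes of discrete {\sc sgd} have polynomial probability, with a Cram\'er exponent. Our $\alpha$ is an exponent of the same kind, computed for the linearized network. What is new here is that it governs permanent failure of the nonlinear dynamics.

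Attraction of the diffusion to degenerate critical points was studied by \citet{CKYG} under the name of stochastic collapse. \citet{ZLU} describe it for linear networks with one input and noisy labels, and the identity in \eqref{bal} is a case of their law of balance. Gradient descent can also converge to a saddle from certain symmetric initializations \citep{Sh}. In our setting the labels are exact and, for small $\kappa$ and $\eps$, the discrete algorithm converges to a global minimum from the same starting point.

That noise can make a non-explosive differential equation explode is classical; see \citet{Sch}. The function $G$ in the proof of Lemma \ref{expl} is modelled on the homogeneous gauge of the Grushin operator. The potential used to prove Theorem \ref{disc} is adapted from the time-warped mirror descent of \citet{Az}.

\section{Application to the approximation of {\sc sgd}}\label{sec:app}

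One might expect Theorem \ref{main} to describe a rare failure of the algorithm, caused by an unlucky sequence of observations. In the range $\kappa<1/d$, where no step of the linearized algorithm increases the residual, this is not so.

\begin{theorem}\label{disc}
Consider \eqref{sgd} under Assumptions \ref{data} and \ref{init}. There are $c,C>0$, depending only on $d$ and $L$, such that the following holds if $\kappa<1/d$ and $\eps\le c(1-\kappa d)$. For every sequence of inputs on the sphere,
\[
\sup_n|w_n-w_0|\le CN\eps .
\]
Moreover, $\E[f(w_n)]\le(1-2\kappa(1-\kappa d))^nf(w_0)$, and $w_n$ converges almost surely to a zero of $f$.
\end{theorem}

As $\kappa$ ranges over $(0,1/d)$, the exponent $\alpha$ ranges over $(\frac{5d-2}{2d-2},\infty)$. Both theorems therefore apply for all large $N$ when $(L,d)\ne(2,2)$. The diffusion fails with probability of order $N^{-L\alpha}$, where $\alpha$ can be close to $5/2$ in high dimension, and the algorithm fails with probability zero.

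\begin{remark}{(On nonlinear activations.)}
Section 5 of \citet{LN} asserts convergence with high probability for general increasing activations and a large last layer. We keep to linear networks because that assertion needs further hypotheses. In their model, take $X$ uniform on $[-1,1]$, $L=3$, $d_1=2$ and $d_2=1$. Use the activation $\tanh$ in the first layer and the identity in the others, and let
\[
Y=\tanh(X+1)-\tanh(X-1),\qquad W_2^0=(1,1).
\]
This target is realizable. By symmetry the two units of the first layer stay equal, so the network is monotone in its input at all times. The target is even and nonconstant, so it is at positive $L^2$ distance from the monotone functions. The risk is thus bounded below, whatever the step size and the last layer. The gap in their argument is that the least eigenvalue of the normalized $n\times n$ Gram matrix of the inputs is zero for $n>d$, and so does not converge to that of $\E[XX^\top]$. Their general theorem does not use this step.
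\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{red}]
The parameters of the stated form make up a linear subspace. At such a point the prediction error is $N^L\,p\cdot X$, and for $j\ge2$,
\begin{equation}\label{grad}
\nabla_{W_1}\ell=2N^{2L-1}(p\cdot X)\,a^k\,e_1X^\top,\qquad
\nabla_{W_j}\ell=2N^{2L-1}(p\cdot X)\,a^{k-1}(u\cdot X)\,e_je_{j-1}^\top .
\end{equation}
So the subspace contains $\nabla\ell$, $\nabla f$ and the range of $\sigma$, and it is invariant for both dynamics. On it, \eqref{sde} has the same generator as the first two equations of \eqref{ua} driven by
\[
d\xi=2N^{2L-2}\big(-p\,dt+\sqrt\eta\,V^{1/2}dB\big).
\]
Multiplying time by $4\eta N^{4L-4}$ gives \eqref{ua}. In It\^o's formula for $\Delta$ the first-order terms cancel, which gives the identity in \eqref{bal}. The inequality holds because $u^\top Vu\le\frac12R^2\Tr V$ by \eqref{V}. It shows that $\Delta'\le0$ whenever $\Delta\ge0$.
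\end{proof}

\begin{proof}[Proof of Lemma \ref{gir}]
The zeros of $p$ are never reached. Apply Girsanov's theorem with $\phi=V^{-1/2}(b+p/(2\kappa))\mathbf 1_{\{t\le\varrho\}}$. By \eqref{V}, $\int|\phi|^2dt\le4K$. Hence $\E[(d\Q/d\P)^2]$ and $\E_\Q[(d\P/d\Q)^2]$ are at most $e^{4K}$, and the Cauchy--Schwarz inequality gives both bounds.
\end{proof}

The proof of Theorem \ref{main} uses four lemmas. The first follows the process near the initialization. The next two identify regions from which $E$ has probability at least $1/2$. The last one bounds the cost of reaching those regions.

\begin{lemma}\label{near}
Start \eqref{ua} at $(0,1)$. There are $c,C,c_0>0$ such that if $\alpha\ge1$ and $\eps\le c$, then $\P(F)\le(C\eps)^\alpha$, and with probability at least $(c\eps)^\alpha$ the process reaches
\[
\mathcal K=\{(u,a):\ a>0,\ \tfrac12\le\Delta\le1,\ c_0\le R\le1\}.
\]
\end{lemma}

\begin{proof}
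For a small constant $\rho$, let $\rho_1=(\rho/16)^2$, assume that $\eps\le\rho_1/2$, and define
\[
\Xi_t=|p_t|^{1/2}+\frac1{128}\int_0^t|p_s|^{1/2}ds,\qquad\tau=\inf\{t:\Xi_t=\rho\}.
\]
Write $\zeta_t=|p_t|^2+\eps^2$ and $\chi_t=\int_0^t|p_s|^2ds$. Both are $O(\rho^4)$ up to $\tau$. As long as $t\le\tau$ and $\Delta\ge1/2$, we have $a\ge2^{-1/2}$. It follows that $R^2\le C\zeta$ and, by \eqref{bal}, that $0\le1-\Delta\le C\chi$. For small $\rho$, these bounds therefore hold on all of $[0,\tau]$.

By It\^o's formula,
\[
dp=\big(a^{2k}I+ka^{2k-2}uu^\top\big)d\xi+O(R|p|^2)\,dt,
\]
and the matrix in brackets is $a^{2k}(I+O(\zeta))$. Let $x=\log|p|$. By \eqref{V}, $d\langle x\rangle=q_t\,dt$ with $q_t=va^{4k}(1+O(\zeta))$, and the drift of $x$ is
\[
-\frac{a^{2k}}{2\kappa}\big(1+O(\zeta)\big)+va^{4k}\Big(\frac{d+2}4-1\Big)+O(\zeta).
\]
Write this drift as $-\alpha_tq_t/2$. We have $\alpha=1/(\kappa v)+1-d/2$, $1/\kappa\le C\alpha$ and $1-C\chi\le a^2\le1+C\zeta$. So there is $C_0\ge1$, independent of $\rho$, such that
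\begin{equation}\label{alphat}
-C_0\alpha\zeta_t\le\alpha_t-\alpha\le C_0\alpha(\zeta_t+\chi_t),\qquad t\le\tau .
\end{equation}
We fix $\rho$ so small that, up to $\tau$, we have $R\le1$, $q_t\in[1/4,4]$ and $C_0(\zeta_t+\chi_t)\le1/4$.

\emph{Upper bound.} Put $\gamma=\alpha(1-C_0\eps^2)$ and $S(y)=\int_0^yr^{\gamma-1}e^{-C_0\alpha r^2}dr$. By \eqref{alphat}, the drift of $S(|p|)$ is
\[
\frac{q_t}2\,|p|^\gamma e^{-C_0\alpha|p|^2}\big(\gamma-2C_0\alpha|p|^2-\alpha_t\big)\le-\frac18e^{-C_0\alpha}|p|^{\gamma+2}.
\]
Since $S\ge0$, we get
\begin{equation}\label{occ}
\E\int_0^\tau|p|^{\gamma+2}dt\le C^\alpha\eps^\gamma .
\end{equation}
The drift of $|p|^{1/2}$ is $\frac{q_t}{4}(\frac12-\alpha_t)|p|^{1/2}\le-\frac\alpha{64}|p|^{1/2}$. Thus $\Xi$ has drift at most $-\frac{\alpha}{128}|p|^{1/2}$, and $d\langle\Xi\rangle\le|p|\,dt$. With $m=2\gamma+4\le6\alpha$, the drift of $\Xi^m$ is at most
\[
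m\alpha\,\Xi^{m-2}|p|^{1/2}\Big(3|p|^{1/2}-\frac{\Xi}{128}\Big)\le C^\alpha|p|^{\gamma+2},
\]
because the left side is positive only if $\Xi\le384|p|^{1/2}$. Together with \eqref{occ}, this gives $\rho^m\P(\tau<\infty)\le C^\alpha\eps^\gamma$. As $\eps^{-C_0\eps^2}$ is bounded, $\P(\tau<\infty)\le(C\eps)^\alpha$.

On $\{\tau=\infty\}$ the process is bounded and $\int_0^\infty|p|^{1/2}dt<\infty$. So $(u,a)$ has integrable drift and finite quadratic variation. It converges, and $p=0$ at the limit. This proves the bound on $\P(F)$.

\emph{Lower bound.} Let $\tau_1=\tau\wedge t_*\wedge\inf\{t:|p_t|=\rho_1\}$, where $t_*$ is a large deterministic time. By Girsanov's theorem there is an equivalent probability $\Q$ under which, up to $\tau_1$,
\[
dx=\tfrac12\alpha q_t\,dt+dM_t,
\]
with $M$ a martingale. Writing $\delta_t=(\alpha_t-\alpha)/2$, the density is given by
\begin{align*}
\log\frac{d\P}{d\Q}&=-\int_0^{\tau_1}(\alpha+\delta)\,dM-\frac12\int_0^{\tau_1}(\alpha+\delta)^2q\,dt
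=-\alpha(x_{\tau_1}-x_0)-\mathcal R,\\
\mathcal R&=\int_0^{\tau_1}\delta\,dM+\int_0^{\tau_1}\big(\alpha\delta+\tfrac12\delta^2\big)q\,dt .
\end{align*}
Under $\Q$, the drift of $|p|^{1/2}$ is at least $\alpha|p|^{1/2}/16$, and that of $x$ is at least $\alpha/8$. Hence
\[
\E_\Q\int_0^{\tau_1}|p|^{1/2}dt\le\frac{\rho}{\alpha},\qquad
\E_\Q[\tau_1-t\mid\mathcal F_t]\le\frac8\alpha\log\frac{\rho_1}{|p_t|}\quad\text{on }\{t<\tau_1\}.
\]
The first bound gives $\E_\Q[\Xi_{\tau_1}]\le\rho/8$, so $\Q(\tau_1=\tau)\le1/8$. The second gives $\Q(\tau_1=t_*)\le1/8$ for large $t_*$. Since $\int_0^{\tau_1}\chi\,dt=\int_0^{\tau_1}|p_t|^2(\tau_1-t)\,dt$, the two bounds also give
\[
\E_\Q\int_0^{\tau_1}(\zeta+\chi)\,dt\le\frac{8\eps^2}{\alpha}\log\frac{\rho_1}{\eps}+\E_\Q\int_0^{\tau_1}|p|^2\Big(1+8\log\frac{\rho_1}{|p|}\Big)dt\le\frac C\alpha .
\]
By \eqref{alphat}, $\E_\Q\int_0^{\tau_1}|\delta|\,dt\le C$ and $|\delta|\le\alpha$. Therefore $\E_\Q|\mathcal R|\le C\alpha$. So with $\Q$-probability at least $1/2$ we have both $|p_{\tau_1}|=\rho_1$ and $\mathcal R\le C\alpha$, and
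\[
\P(|p_{\tau_1}|=\rho_1)\ge\tfrac12e^{-C\alpha}(\eps/\rho_1)^\alpha .
\]
On this event $a^kR\ge\rho_1/2$ and $a^2\le2$, so the process is in $\mathcal K$ for a suitable $c_0$.
\end{proof}

In the next lemma it is essential that the probability does not deteriorate as $\eps\to0$, although the explosion may then take a long time.

\begin{lemma}\label{expl}
Let $L=2$ and $d\ge3$. There is $H_0$, depending only on $d$, such that if \eqref{ua} starts from a point with $R_0/2\le a_0\le R_0$ and $R_0^2\ge H_0(\eps+1/\kappa)$, then $\P(T<\infty)\ge1/2$.
\end{lemma}

\begin{proof}
By Lemma \ref{red}, $|a|\le R$ at all times. Write the generator as $\cL=\cL_0+\cL_1$, where $\cL_0$ is the second-order part and $\cL_1$ is the first-order part. Let $\Gamma(\Phi)$ be the rate of quadratic variation of $\Phi(u,a)$. The noise and the drift move $u/R$ at the respective rates
\[
\mathcal I=\frac{a^2|p|^2}{R^2},\qquad \mathcal J=\frac{|a||p|}{\kappa R}.
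\]

\emph{Step 1: test functions.} Put $\omega=u/R$. Then
\[
\cL_0\log R=\frac{a^2}{2R^2}\big(\Tr V-2\omega^\top V\omega\big),\qquad
\cL_0R^{-1/2}=-\frac{a^2}{4R^{5/2}}\Big(\Tr V-\frac52\omega^\top V\omega\Big).
\]
As $d\ge3$, \eqref{V} gives $\Tr V\ge\frac52v|p|^2$. Hence
\begin{equation}\label{rad}
c\,\mathcal I\le\cL_0\log R\le C\mathcal I,\qquad\Gamma(\log R)\le C\mathcal I,\qquad\cL_0R^{-1/2}\le0,\qquad|\cL_1\log R|\le\mathcal J .
\end{equation}

Let $\Pi$ be the projection onto $e^\perp$, and put $U=\Pi u$. At minima with large $R$ we have $U=0$ and $a/R\approx0$. We measure the distance from them by
\[
G=R^2|U|^2+\tfrac14a^4,\qquad g=G/R^4\le\tfrac54 .
\]
Note that $|U|^2\le gR^2$ and $a^2\le2\sqrt g\,R^2$. The first-order part of $dG$ is $a\,y\cdot d\xi$, where $y=2R^2U+(2|U|^2+a^2)u$. Since $U\cdot u=|U|^2$,
\[
|y|^2=4R^2\big(G+|U|^2(3|U|^2+2a^2)\big)\le4R^2G(1+C\sqrt g).
\]
Moreover, $u^\top Vu\ge R^2\,e^\top Ve-CR|U||p|^2$, and so
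\[
\cL_0G=a^2\Big(R^2\Tr(\Pi V)+|U|^2\Tr V+4U^\top Vu+\tfrac32u^\top Vu\Big)\ge a^2R^2\big(\Tr V-C\sqrt g\,|p|^2\big).
\]
Since $a^2R^2|p|^2/G=\mathcal I/g$, these two bounds yield
\[
\Gamma(\log G)\le\frac{\mathcal I}g\big(4v+C\sqrt g\big),\qquad\cL_0\log G\ge\frac{\mathcal I}g\Big(\frac v2-C\sqrt g\Big).
\]
By \eqref{rad}, the same inequalities hold for $\log g=\log G-4\log R$, with a larger $C$. Consequently,
\begin{equation}\label{gauge}
\cL_0g^{-1/8}=\frac{g^{-1/8}}8\Big(\frac{\Gamma(\log g)}{16}-\cL_0\log g\Big)\le\frac{\mathcal I}{8g^{9/8}}\Big(C\sqrt g-\frac v4\Big)\le C_1\cL_0\log R
\end{equation}
for some constant $C_1$. The last step holds because the bracket is negative unless $g\ge c$. Finally, $|\nabla_ug|\le C/R$ and $|\partial_ag|=|a|^3/R^4$, so $|\cL_1g^{-1/8}|\le Cg^{-9/8}\mathcal J$.

\emph{Step 2: stages.} Let $r_n=2^nR_0$, and let $T_n$ be the first time at which $R=r_n$. Then $T_n\uparrow T$. We call $[T_{n-1},T_n)$ stage $n$. Put $\lambda_n=An^3$. The constant $A\ge4$ will be chosen first, and $H_0$ is then taken large in terms of $A$. The constants $c,C$ below depend on neither.

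Let $\varrho$ be the first time at which $(r_n/R)^{1/2}\ge\lambda_n$ or $g^{-1/8}\ge\lambda_n$, where $n$ is the current stage. Set $\varrho=T$ if there is no such time. On the interval $S_n=[T_{n-1}\wedge\varrho,T_n\wedge\varrho)$ we have
\[
r_n\lambda_n^{-2}\le R\le r_n,\qquad g\ge\lambda_n^{-8}.
\]
In particular, the process stays in a compact set on which all our test functions are smooth. We claim that, on $S_n$,
\begin{equation}\label{plow}
|a|R+\eps\le5\lambda_n^4|p| .
\end{equation}
This is clear if $|a|R\ge2\eps$. Otherwise,
\[
\frac{a^4}{4R^4}\le\frac{4\eps^4\lambda_n^{16}}{r_n^8}\le\frac{\lambda_n^{-8}}2
\]
for all $n$, provided that $H_0$ is large. Then $|U|/R\ge\lambda_n^{-4}/\sqrt2$. Now $|p|$ is at least the distance from $\eps e$ to the line $\R u$, which is $\eps|U|/R$, and \eqref{plow} follows.

By \eqref{plow}, on $S_n$ we have
\[
\mathcal J\le\frac{5\lambda_n^4|p|^2}{\kappa R^2}\le\frac{5\lambda_n^8}{4^nH_0}|p|^2\le\frac{|p|^2}4 .
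\]
Hence $\cL a^2\ge R^2(|p|^2/2-\mathcal J)\ge R^2|p|^2/4$. As $a^2\le r_n^2$, Dynkin's formula gives the first of the bounds
\begin{equation}\label{budget}
\E\int_{S_n}|p|^2dt\le4\lambda_n^4,\qquad\sum_{n\ge1}\E\int_{S_n}\lambda_n^9\mathcal J\,dt\le\frac{20}{H_0}\sum_{n\ge1}\frac{\lambda_n^{21}}{4^n}\le1,
\end{equation}
and the second follows from it when $H_0$ is large.

\emph{Step 3: $\P(\varrho=T)\ge1/2$.} The process $(r_n/R)^{1/2}$ begins stage $n$ at $\sqrt2$. By \eqref{rad}, its drift on $S_n$ is at most $\lambda_n\mathcal J$. By \eqref{budget} and Markov's inequality, it triggers $\varrho$ in stage $n$ with probability at most $3/\lambda_n$.

On $[0,T_n\wedge\varrho]$, consider $g^{-1/8}+C_1\log(r_n/R)$. It dominates $g^{-1/8}$, and it starts below $Cn$ because $g_0\ge1/64$. By \eqref{gauge}, its drift on $S_j$ is at most $C\lambda_j^9\mathcal J$. So $g$ triggers $\varrho$ in stage $n$ with probability at most $Cn/\lambda_n$. Summing over $n$ gives $\P(\varrho<T)\le C/A$, which is at most $1/2$ for large $A$.

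\emph{Step 4: $\varrho<\infty$ almost surely.} Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(z)=(\eps^2+r_n^2z^2)^{-1}$. Then $|\varphi'|\le\pi/(2\eps r_n)$, and $0\le\varphi(a)\le\pi/(2\eps)$ on $S_n$. Using \eqref{plow} in both terms,
\[
\cL\varphi(a)\ge\frac{R^2|p|^2}{4(\eps^2+r_n^2a^2)}-\frac{|p|}{\eps\kappa}\ge\frac{c\,r_n^2}{\lambda_n^{16}}-\frac{5\lambda_n^4|p|^2}{\eps^2\kappa}.
\]
By \eqref{budget}, the expected length of $S_n$ is at most $C(\eps^{-1}+\eps^{-2}\kappa^{-1})\lambda_n^{24}r_n^{-2}$. This is summable, so $\E[\varrho]<\infty$. Together with Step 3, this proves the lemma.
\end{proof}

\begin{lemma}\label{coll}
Let $L\ge3$. There is $\delta_0\in(0,1/4)$ such that if \eqref{ua} starts from a point with $0<a_0\le\delta_0R_0$ and $u_0\cdot e\le-R_0/2$, then $\P(E)\ge1/2$ for all $\eps$ and $\kappa$.
\end{lemma}

\begin{proof}
Since $k\ge2$, the coefficients vanish on $\{a=0\}$, so $a$ stays positive. Let $\varrho$ be the first time at which $a=4a_0$ or $|u-u_0|=R_0/8$. Before $\varrho$ we have $u\cdot e\le-R/3$, and therefore
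\[
u\cdot p\ge a^kR^2+\eps R/3\ge R|p|/3 .
\]
Thus $a$, stopped at $\varrho$, is a bounded positive supermartingale. It reaches $4a_0$ with probability at most $1/4$. Write its drift as $-\nu$, where $\nu=a^{k-1}u\cdot p/(2\kappa)$. Then $\E\int_0^\varrho\nu\,dt\le a_0$, and It\^o's formula for $a^2$ gives $\E\langle a\rangle_\varrho\le24a_0^2$.

The drift of $u$ has norm at most $3a\nu/R$, and $d\Tr\langle u\rangle\le C(a/R)^2d\langle a\rangle$ by \eqref{V}. Hence the stopped process $u$ converges, and
\[
\E\sup_{t\le\varrho}|u_t-u_0|\le Ca_0^2/R_0\le C\delta_0^2R_0 .
\]
For small $\delta_0$ we conclude that $\P(\varrho=\infty)\ge1/2$. On this event $a$ converges, and its limit is zero because $\nu\ge a^{2k-1}R^2/(2\kappa)$ is integrable.
\end{proof}

\begin{lemma}\label{steer}
Let $(L,d)\ne(2,2)$. Then $\P(E)\ge e^{-C(1+1/\kappa)}$ in each of the following cases:
\begin{enumerate}
\item[(a)] \eqref{ua} starts in $\mathcal K$ and $\eps\le2^{-k-2}c_0$;
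\item[(b)] \eqref{ua} starts at $(0,1)$ and $\eps>0$ is arbitrary. In this case $C$ also depends on $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (b), all constants in this proof may depend on $\eps$. We choose in turn a small $\delta\le1/20$, a small $h\le1$, and a large $H$, none of which depends on $\kappa$.

\emph{Step 1: moving out.} Take a piecewise smooth path $\psi:[1,\infty)\to\R^d$ with $\psi(1)=u_0$, $|\psi'|\le C$, and $\psi(r)=-re$ for $r\ge2$. In case (a) we also require $|\psi|\ge c_0$, which is possible since $d\ge2$. In case (b) we keep $\psi$ on the ray generated by $-e$. Define $r_*$, $\Lambda$ and $r(t)$ by
\[
r_*^{2k}=H(1+1/\kappa),\qquad\Lambda=r_*^{2k}/h,\qquad r'=\Lambda r^{2k+1},\quad r(0)=1 .
\]
The time $t_1$ at which $r=r_*$ is at most $1/\Lambda$. Let $\varrho$ be the minimum of $t_1$ and the first time at which $|u-\psi(r)|=\delta r$.

Up to $\varrho$ we have $R\le Cr$ and $a^2\le1+R^2$, so $|p|\le Cr^{k+1}$. Hence $|\Delta'|$ and the rate of $\Tr\langle u\rangle$ are at most $Cr^{4k+2}$. Since $\int_0^tr^{4k+2}ds\le hr(t)^2$, we get $\Delta\ge1/2-Chr^2$. Also $R\ge r/2$ when $r\ge2$. For small $h$, it follows that
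\begin{equation}\label{tube}
a\ge\tfrac12,\qquad a^2-\tfrac12R^2=\tfrac12R^2+\Delta\ge cr^2 .
\end{equation}
If $\delta$ is small, we also have $|p|\ge cr^{k+1}$. In case (a) this is because $R\ge c_0/2$, so that $a^kR\ge2\eps$ and $|p|\ge a^kR/2$. In case (b) it is because $-p\cdot e\ge\eps+a^k(|\psi(r)|-\delta r)$.

Apply Lemma \ref{gir} with $b=a^{-k}\psi'(r)\,r'$. We have $|b|\le C\Lambda|p|$, so we may take
\[
K=C(\Lambda^2+\kappa^{-2})/\Lambda\le C(H/h)(1+1/\kappa).
\]
Under $\Q$, the process $u-\psi(r)$ is a martingale up to $\varrho$. As $r$ is increasing,
\[
\E_\Q\frac{|u_\varrho-\psi(r(\varrho))|^2}{r(\varrho)^2}\le C\int_0^{t_1}r^{4k}dt\le Ch .
\]
So $\Q(\varrho=t_1)\ge1/2$ for small $h$, and then $\P(\varrho=t_1)\ge e^{-4K}/4$.

On this event, \eqref{bal} and \eqref{tube} give $\Delta'\le-cr^{4k+2}$, so $\Delta_{t_1}\le1-chr_*^2$. If $H$ is large, then at time $t_1$,
\begin{equation}\label{end}
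|u+r_*e|\le r_*/20,\qquad R/2\le a\le R,\qquad\Delta\le-c_2r_*^2,
\end{equation}
where $c_2\in(0,1)$ is a constant. If $L=2$, we take $H$ large enough for Lemma \ref{expl} to apply at this point, and the Markov property completes the proof.

\emph{Step 2: moving back, when $L\ge3$.} Restart the process at a point satisfying \eqref{end}, and rescale it by $r_*$. Then \eqref{end} holds with $r_*=1$, and the new parameters satisfy $\kappa\ge1$ and $\eps\le1$. Denote the new starting value of $u$ by $\bar u$. For a small constant $h_1$, let $\varrho$ be the first time at which
\[
t=h_1,\qquad\text{or}\qquad a=\delta_0R,\qquad\text{or}\qquad|u-(1-t/h_1)\bar u|=\sqrt{c_2}/20 .
\]
Up to $\varrho$ we have $a\le R\le2$ and $|\Delta'|\le C$. For small $h_1$, this gives $R^2\ge-\Delta\ge c_2/2$. In particular $\varrho<h_1$. Since $\bar u\cdot e\le-0.9|\bar u|$ and $u$ is within $R/14$ of the segment $[0,\bar u]$, we have $u\cdot e\le-R/2$. Hence $a\ge\delta_0R\ge c$ and $|p|\ge a^kR\ge c$.

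Apply Lemma \ref{gir} with $b=-a^{-k}\bar u/h_1$ and $K=C/h_1$. Under $\Q$, the process $u-(1-t/h_1)\bar u$ is a martingale up to $\varrho$, with quadratic variation at most $Ch_1$. So for small $h_1$ we have $a_\varrho=\delta_0R_\varrho$ with $\Q$-probability at least $1/2$, and therefore with $\P$-probability at least $c$. Lemma \ref{coll} and the strong Markov property complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is case (b) of Lemma \ref{steer}. In part (ii), $E\subset F$ and the upper bound is in Lemma \ref{near}. By the same lemma, case (a) of Lemma \ref{steer}, and the strong Markov property,
\[
\P(E)\ge(c\eps)^\alpha e^{-C(1+1/\kappa)} .
\]
Since $1+1/\kappa\le C\alpha$ when $\alpha\ge1$, the last factor can be absorbed in $c^\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{iff}]
One direction is Theorem \ref{main}(i). For the other, apply Lemma \ref{gir} with $b=0$, up to the minimum of a fixed time $t$ and the exit time from a ball. The constant $K=t/\kappa^2$ does not depend on the ball. It therefore suffices to show that \eqref{ua} does not explode when $\xi$ has no drift.

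Let $L=d=2$, so that $V=\frac12|p|^2I$. Take a smooth function $\Phi(u)\ge0$ that equals $\log R$ for $R\ge2$. Its drift vanishes when $R\ge2$, and it is bounded when $R\le2$ because $a^2\le1+R^2$. Hence neither $R$ nor $a$ explodes.

Let $L\ge3$. Then $a$ is a positive local martingale on $[0,T)$, so $\sup_{t<T}a_t$ and $\langle a\rangle_T$ are almost surely finite. The drift of $R^4$ is nonnegative and at most $CR^2a^{2k}|p|^2$. By \eqref{V}, its integral is at most $C\int_0^Ta^2\,d\langle a\rangle<\infty$. The local martingale part of $R^4$ is then bounded below on almost every path, so it converges. Thus $R$ is bounded on $[0,T)$, and $T=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{convex}]
We have $f(w)=|w|^2+\E[X_1^4]\,|w|^4$, which is strongly convex. Write $\varphi(z)=z^2+z^4$, and let $w\ne0$. If $\sigma(w)y=0$, then $\varphi'(w\cdot x)\,y\cdot x$ is constant on the sphere. It vanishes when $x\perp w$, so it vanishes everywhere, and $y=0$.

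By rotational invariance, $r=|w_t|$ is a diffusion on $(0,\infty)$. Its variance and drift are
\[
q(r)=\eta\operatorname{Var}\big(\varphi'(rX_1)X_1\big)>0,\qquad
b(r)=\frac\eta{2r}\E\big[\varphi'(rX_1)^2(d-X_1^2)\big]-\E\big[\varphi'(rX_1)X_1\big].
\]
As $r\to\infty$, $q(r)$ is of order $r^6$, and
\[
\frac{2rb(r)}{q(r)}\longrightarrow\frac{d\,\E[X_1^6]-\E[X_1^8]}{\operatorname{Var}(X_1^4)}>1,
\]
because $\E[X_1^8]=\frac{7d}{d+6}\E[X_1^6]\le\frac d2\E[X_1^6]$. So the scale function $S$ has a finite limit, and $S(\infty)-S(r)=O(rS'(r))$. It follows that
\[
\int^\infty\frac{S(\infty)-S(r)}{S'(r)\,q(r)}\,dr<\infty .
\]
This is Feller's condition for $+\infty$ to be reached in finite time with positive probability \citep[Section 5.5]{KS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{disc}]
By \eqref{grad}, a step with input $x$ and error $h=p\cdot x$ is
\[
u^+=u-2\kappa h\,a^kx,\qquad a^+=a-2\kappa h\,a^{k-1}u\cdot x .
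\]
Put $\delta=1-\kappa d$ and $\rho=c_3\delta$, where $c_3$ is a small constant. By hypothesis, we may assume that $\eps/\rho$ is as small as we wish. Let
\[
\mathcal D=\{a>0,\ R\le\rho,\ |\Delta-1|\le\rho\},\qquad
\Psi=\frac{a^{k+2}-\Delta^{(k+2)/2}}{k+2}-\eps\,e\cdot u .
\]
A step from $\mathcal D$ has size $O(\rho)$. Since $|x|^2=d$, it satisfies
\begin{align*}
\Delta^+-\Delta&=(a^+-a)^2-|u^+-u|^2=-4\kappa^2d\,h^2\big(1+O(\rho)\big),\\
a^{k+1}(a^+-a)-\eps\,e\cdot(u^+-u)&=-2\kappa a^kh^2 .
\end{align*}
The second identity is exact, so every error term in the increment of $\Psi$ is proportional to $h^2$. Using $(a^+-a)^2=O(\kappa^2\rho^2h^2)$, we obtain
\[
\Psi^+-\Psi=-2\kappa h^2\big(1-\kappa d+O(\rho)\big)\le-\kappa\delta h^2 .
\]
Within distance $O(\rho)$ of $(0,1)$, we also have $\Psi\ge R^2/4-\eps R\ge-\eps^2$.

Initially $\Psi=0$. Suppose that the iterates with index less than $n$ lie in $\mathcal D$. Then
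\[
\frac{R_n^2}4-\eps R_n\le\Psi_n\le-\kappa\delta\sum_{j<n}h_j^2 .
\]
Hence $R_n\le4\eps$ and $\kappa\sum_{j<n}h_j^2\le\eps^2/\delta$. The second bound gives $|\Delta_n-1|\le C\eps^2/\delta\le C\eps$, so the $n$th iterate also lies in $\mathcal D$. By induction these bounds hold for all $n$, which proves that $|w_n-w_0|\le CN\eps$.

Finally, $p^+=p-2\kappa hx+O(\kappa\rho|h|)$ on $\mathcal D$, so
\[
|p^+|^2\le|p|^2-4\kappa\delta h^2+C\kappa\rho|p|^2 .
\]
The conditional mean of $h^2$ is $|p|^2$. For small $c_3$, this gives $\E|p_n|^2\le(1-2\kappa\delta)^n\eps^2$, which is the stated bound on the risk. The steps have size $O(|p_n|)$, so they are almost surely summable, and $p=0$ at the limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem[An and Lu(2023)]{AL}
J.~An and J.~Lu. Convergence of stochastic gradient descent under a local \L{}ojasiewicz condition for deep neural networks. arXiv:2304.09221, 2023.

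\bibitem[Azulay et~al.(2021)]{Az}
S.~Azulay, E.~Moroshko, M.~S. Nacson, B.~Woodworth, N.~Srebro, A.~Globerson, and D.~Soudry. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. In \emph{ICML}, 2021.

\bibitem[Chatterjee(2022)]{C22}
S.~Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.

\bibitem[Chen et~al.(2023)]{CKYG}
F.~Chen, D.~Kunin, A.~Yamamura, and S.~Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251, 2023.

\bibitem[Garc\'ia~Malaxechebarr\'ia et~al.(2026)]{GPFD}
B.~Garc\'ia~Malaxechebarr\'ia, C.~Paquette, M.~Fazel, and D.~Drusvyatskiy. High-dimensional limit of SGD for diagonal linear networks. arXiv:2605.17177, 2026.

\bibitem[Gess and Heydecker(2026)]{GH}
B.~Gess and D.~Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079, 2026.

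\bibitem[Jiao and Keller-Ressel(2024)]{JK}
Z.~Jiao and M.~Keller-Ressel. Emergence of heavy tails in homogenized stochastic gradient descent. In \emph{NeurIPS}, 2024.

\bibitem[Karatzas and Shreve(1991)]{KS}
I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem[Li et~al.(2017)]{LTE}
Q.~Li, C.~Tai, and W.~E. Stochastic modified equations and adaptive stochastic gradient algorithms. In \emph{ICML}, 2017.

\bibitem[Lugosi and Nualart(2024)]{LN}
G.~Lugosi and E.~Nualart. Convergence of continuous-time stochastic gradient descent with applications to deep neural networks. arXiv:2409.07401, 2024.

\bibitem[Mori et~al.(2021)]{MZLU}
T.~Mori, L.~Ziyin, K.~Liu, and M.~Ueda. Power-law escape rate of SGD. arXiv:2105.09557, 2021.

\bibitem[Pesme et~al.(2021)]{PPF}
S.~Pesme, L.~Pillaud-Vivien, and N.~Flammarion. Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. In \emph{NeurIPS}, 2021.

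\bibitem[Scheutzow(1993)]{Sch}
M.~Scheutzow. Stabilization and destabilization by noise in the plane. \emph{Stochastic Analysis and Applications}, 11:97--113, 1993.

\bibitem[Shamir(2018)]{Sh}
O.~Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. arXiv:1809.08587, 2018.

\bibitem[Stroock and Varadhan(1979)]{SV}
D.~W. Stroock and S.~R.~S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.

\bibitem[Wojtowytsch(2021)]{W}
S.~Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part II: continuous time analysis. arXiv:2106.02588, 2021.

\bibitem[Ziyin et~al.(2023)]{ZLU}
L.~Ziyin, H.~Li, and M.~Ueda. Noise balance and stationary distribution of stochastic gradient descent. arXiv:2308.06671, 2023.

\end{thebibliography}

\end{document}
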